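\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,cite,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\gr}{\mathfrak{g}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\arccosh}{\operatorname{arccosh}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\endprf{\hfill{\vrule height6pt width6pt depth0pt}\medskip}

\title{The Latency of Stable Streaming Reconstruction\\ from Non-uniform Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long an online algorithm must wait to reconstruct a bandlimited signal stably from noisy non-uniform samples. The signal is Gaussian with a flat spectrum on $[-\Omega,\Omega]$, $\Omega<\pi$, and the noise is white with standard deviation $\epsilon\to0$. The sample locations have density one and a vanishing fraction of near collisions, which covers jittered, periodic and Poisson sampling. At any fixed time that is not a sample location, the critical latency is $\frac1\pi\tan(\Omega/2)\log(1/\epsilon)$ to leading order. Below it, the noise is amplified by a power of $1/\epsilon$ that we compute. Above it, the noise gain converges to that of offline least squares at an explicit larger bandwidth, wherever the offline gain is continuous in the bandwidth. No pattern of upper density at most one is stable at all times with a smaller latency constant, and bounded causal linear measurements at the same rate cannot lower the constant by more than a factor of $\pi^2/4$. In exact arithmetic, streaming least squares with compactly supported packets comes arbitrarily close to the optimal error curve for point samples while storing $O(\log^2(1/\epsilon))$ numbers.
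\end{abstract}

\section{Introduction}

We study the delay needed to reconstruct a bandlimited signal from noisy samples at irregular locations. Classical sampling theory identifies the rate required for stable reconstruction, but it gives the algorithm access to the entire future. Romberg \cite{romberg} showed that if the signal is expanded in overlapping packets of compactly supported functions, then least squares can be run as the samples arrive, and the estimates settle exponentially fast when the normal equations are block diagonally dominant. That analysis treats one algorithm and a fixed packet model. It does not say how much delay is unavoidable, how the delay depends on the sampling pattern, or what is lost by not waiting. We answer these questions in the limit of small noise.

We measure time in units of the mean sample spacing, so that sampling above the Nyquist rate means $\Omega<\pi$. The signal $x$ is a Gaussian process with a flat spectrum on $[-\Omega,\Omega]$, and the samples carry white noise of variance $\epsilon^2$. An algorithm with \emph{latency} $L$ estimates $x(t)$ from the samples taken up to time $t+L$. The \emph{noise gain} is the smallest achievable mean-square error divided by $\epsilon^2$.

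Take $L=\lambda\log(1/\epsilon)$ and let $\epsilon\to0$, with $t$ fixed and not a sample location. For every pattern of density one in which near collisions are rare, there is a transition at $\lambda=a$, where
\begin{equation}\label{eq:a}
	a=\frac1\pi\tan\frac\Omega2 .
\end{equation}
For $\lambda<a$ the gain is $\epsilon^{-2\gamma(\lambda)+o(1)}$, with an explicit $\gamma(\lambda)>0$ that does not depend on the pattern. For $\lambda>a$ the latency constraint acts as an increase in bandwidth. Define $\Omega_\lambda\in(\Omega,\pi)$ by
\begin{equation}\label{eq:Omegalambda}
	\cos\Omega_\lambda=\cos\Omega-\frac{\sin\Omega}{\pi\lambda}.
\end{equation}
For all but countably many $\lambda>a$, the gain converges to the gain of \emph{offline} least squares on the same pattern for signals of bandwidth $\Omega_\lambda$. The transition occurs when $\Omega_\lambda$ reaches the Nyquist limit $\pi$. The offline gain is finite for jittered and periodic patterns, and almost surely for Poisson patterns.

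The threshold cannot be avoided by design. If $\lambda<a$, every pattern of upper density at most one amplifies the noise by a power of $1/\epsilon$ at some time, even if the pattern is tuned to $\epsilon$. We also consider general bounded causal linear measurements, which include time-varying convolutions. For these we determine the best latency constant only to within a factor between $2$ and $\pi^2/4$.

On the positive side, the recursion of \cite{romberg}, with suitable packets and regularization, comes arbitrarily close to the optimal error curve for point samples. This holds at every rate above the Nyquist rate, and needs neither diagonal dominance nor a logarithmic oversampling factor.

Section~\ref{sec:measurement} expresses the noise gain as an extremal problem for entire functions, and Section~\ref{sec:envelope} introduces the subharmonic function that governs this problem. Section~\ref{sec:latency} states and proves the main theorem. Section~\ref{sec:design} treats designed patterns and general measurements. Section~\ref{sec:streaming} gives the streaming algorithm, and Section~\ref{sec:examples} evaluates the formulas in a few cases.

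\subsection*{Related work}

The packet formulation and the block recursion in Section~\ref{sec:streaming} are from \cite{romberg,hamam}. The density conditions for offline stability are due to Duffin and Schaeffer \cite{duffin}, Beurling \cite{beurling} and Landau \cite{landau67}.

When the observations are stationary, the error with finite lookahead can be written in terms of a Wiener--Hopf factorization. Venkat, Weissman, Carmon and Shamai \cite{venkat} study this expression in continuous time, and observe numerically that it converges only polynomially in the lookahead for a bandlimited spectrum. Michaeli, Pohl and Eldar \cite{michaeli} use the theory of stationary processes to design causal interpolators for shift-structured samples. For uniform samples the factorization is another possible route to \eqref{eq:a} and \eqref{eq:Omegalambda}, although we know of no source that states them. It does not apply to a general irregular pattern.

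For noiseless uniform samples in a finite window, Landau \cite{landau86} proved exponential extrapolation bounds. Huang and Zhang \cite{huang} recently found the sharp error for both two-sided and one-sided windows. Without noise, the past of an oversampled signal determines its future, so no latency threshold appears in that setting. Stable extrapolation of entire functions from noisy data is studied in \cite{batenkov}.

The mechanism behind our threshold is known from polynomial approximation. A polynomial that is bounded on an equispaced grid can be exponentially large near the ends of the grid \cite{coppersmith}, and this limits all stable approximation methods \cite{platte,adcock}. The affected region is described by the constrained equilibrium problems of Rakhmanov \cite{rakhmanov} and Dragnev and Saff \cite{dragnev}. Our function $u$ solves a problem of this type on a half-line, with an additional ceiling that comes from the signal power. We construct test signals with H\"ormander's $\bar\partial$ estimate, a standard device in sampling theory \cite{berndtsson}. The Gaussian and power-of-sinc windows that we use are also classical \cite{qian,jagerman}.

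\section{Measurement}\label{sec:measurement}

\subsection{The noise gain}

Let $\PW_\Omega$ be the space of $L^2(\R)$ functions with Fourier transform supported in $[-\Omega,\Omega]$. Its elements are entire, and for $\Omega\le\pi$ they obey
\begin{equation}\label{eq:pw}
	|f(\tau)|\le\|f\|_2\,e^{\Omega|\Im\tau|},\qquad\tau\in\C .
\end{equation}
Let $x$ be the real centered stationary Gaussian process with covariance $\sin(\Omega\tau)/(\pi\tau)$. We observe
\[
	y_m=x(t_m)+\epsilon e_m,
\]
where the $e_m$ are independent standard normal variables, independent of $x$. The locations $t_m$ are known and locally finite. If they are random, they are independent of the signal and noise, and we condition on them. Throughout, $s=\log(1/\epsilon)$, and limits are taken as $\epsilon\to0$.

The noise gain is $G_\Omega(t,L)=\epsilon^{-2}\operatorname{Var}\big(x(t)\mid y_m:\ t_m\le t+L\big)$. It has the variational form
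\begin{equation}\label{eq:gain}
	G_\Omega(t,L)=\sup\Big\{|f(t)|^2:\ f\in\PW_\Omega,\ \ \epsilon^2\|f\|_2^2+\sum_{t_m\le t+L}|f(t_m)|^2\le1\Big\}.
\end{equation}
To see this, let $K_t$ be the reproducing kernel of $\PW_\Omega$ and $\delta_m$ the standard basis of $\ell^2$. Map $x(t)$ to $(K_t,0)$ and $y_m$ to $(K_{t_m},\epsilon\delta_m)$ in $\PW_\Omega\oplus\ell^2$; this is an isometry. The conditional variance is the squared norm of the projection of $(K_t,0)$ onto the vectors orthogonal to all observations. These are the pairs $(f,c)$ with $c_m=-f(t_m)/\epsilon$, and rescaling gives \eqref{eq:gain}. Real and complex $f$ give the same supremum. We call the functions in \eqref{eq:gain} \emph{feasible}.

The offline gain at bandwidth $\sigma$ is
\begin{equation}\label{eq:offline}
	\Gamma(\sigma,t)=\sup\Big\{|g(t)|^2:\ g\in\PW_\sigma,\ \ \sum_m|g(t_m)|^2\le1\Big\}.
\end{equation}
It is the limit of $G_\sigma(t,\infty)$ as $\epsilon\to0$, and so is the noise gain of unregularized least squares with all samples available. It is nondecreasing in $\sigma$ and may be infinite. On the integers, $\Gamma(\sigma,t)=\sigma/\pi$ for $\sigma\le\pi$.

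\subsection{Sampling patterns}

Write $\#I$ for the number of samples in $I$. Call a sample \emph{$d$-crowded} if another sample lies at distance less than $d$ from it. A pattern is \emph{regular} if
\begin{equation}\label{eq:density}
	\lim_{X\to\infty}\frac{\#[0,X]}X=\lim_{X\to\infty}\frac{\#[-X,0]}X=1
\end{equation}
and
\begin{equation}\label{eq:crowded}
	\lim_{d\to0}\ \limsup_{X\to\infty}\ \frac1X\,\big|\{m:\ |t_m|\le X,\ t_m\text{ is $d$-crowded}\}\big|=0 .
\end{equation}
Regularity allows arbitrarily long gaps. By the ergodic theorem, almost every realization of a simple stationary ergodic point process of intensity one is regular. Note that \eqref{eq:density} implies $\sum_m(1+|t_m|)^{-2}<\infty$.

If the pattern contains a separated subset of lower Beurling density greater than $\sigma/\pi$, then $\Gamma(\sigma,t)$ is bounded in $t$ by the classical sampling inequality \cite{duffin,beurling}. For Poisson patterns we have a pointwise statement.

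\begin{proposition}\label{prop:poisson}
For a Poisson pattern of intensity one, fixed $t$ and $\sigma<\pi$, we have $\Gamma(\sigma,t)<\infty$ almost surely.
\end{proposition}

To prove this, we use the gap theorem of Mitkovski and Poltoratski \cite{mitkovski} in the following form. Suppose that a separated set has a signed counting function $n$ with $\int|n(X)-\rho X|(1+X^2)^{-1}dX<\infty$, and that $\sigma<\pi\rho$. Then the set carries a nonzero finite complex measure whose Fourier transform vanishes on $[-\sigma,\sigma]$.

The samples that are not $d$-crowded have intensity $\rho=e^{-2d}$ and finite range of dependence. Hence $\mathbb E|n(X)-\rho X|=O(1+|X|^{1/2})$, and the integral is almost surely finite. Taking $d$ small, we get a nonzero summable sequence $c_m$ with $\sum c_mg(t_m)=0$ for all $g\in\PW_\sigma$. Applying this to $(g(\tau)-g(t))/(\tau-t)$ gives
\[
	g(t)\sum_m\frac{c_m}{t_m-t}=\sum_m\frac{c_m}{t_m-t}\,g(t_m).
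\]
The sum on the left is a nonzero meromorphic function of $t$. By Cauchy--Schwarz, $\Gamma(\sigma,t)<\infty$ for all but countably many $t$. Stationarity and Fubini's theorem finish the proof.\endprf

\section{The error envelope}\label{sec:envelope}

Suppose that samples are available up to time $T$, and rescale time by $\tau=T+sz$. We will see that feasible functions can be as large as $e^{s\,u(z)}$ and essentially no larger, for the following function $u$.

Fix $0<\Omega<\pi$, let $a$ be as in \eqref{eq:a}, and set $b=\frac1\pi\cot(\Omega/2)$. For $\Im z>0$ define
\[
	\kappa(z)=\arccos\Big(\cos\Omega+\frac{\sin\Omega}{\pi z}\Big),\qquad u(z)=\Im\int_{-a}^z\kappa(z')\,dz',
\]
with the principal branch of $\arccos$. Extend $u$ to $\C$ by continuity and $u(\bar z)=u(z)$. Define also
\begin{equation}\label{eq:gamma}
	\gamma(\lambda)=\int_\lambda^a\arccosh\Big|\cos\Omega-\frac{\sin\Omega}{\pi r}\Big|\,dr,\qquad -b\le\lambda\le a,
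\end{equation}
with $\gamma(\lambda)=0$ for $\lambda\ge a$ and $\gamma(\lambda)=1$ for $\lambda\le-b$.

\begin{lemma}\label{lem:u}
The function $u$ is subharmonic on $\C$ and harmonic off $\R$. Moreover:
\begin{enumerate}
\item[(i)] $u-\Omega|\Im z|$ is uniformly continuous and takes values in $[0,1]$.
\item[(ii)] $u(-\lambda)=\gamma(\lambda)$ for real $\lambda$, and $\gamma$ is continuous and strictly decreasing on $[-b,a]$.
\item[(iii)] The Riesz measure $\mu=\Delta u/2\pi$ has a density on $\R$ with values in $[0,1]$. The density is $1$ on $(-a,0)$ and $0$ on $(0,b)$.
\item[(iv)] If $\lambda>a$, then $u(z)=(\Omega_\lambda+o(1))|\Im z|$ as $z\to-\lambda$.
\end{enumerate}
\end{lemma}

For the proof, note that the argument of $\arccos$ lies in the lower half-plane, so $0<\Re\kappa<\pi$ and $\Im\kappa>0$. The argument equals $-1$ at $z=-a$ and $1$ at $z=b$. Thus $\kappa$ is real on $(-\infty,-a]\cup[b,\infty)$, with $\kappa(-\lambda)=\Omega_\lambda$ for $\lambda>a$. Its real part is $\pi$ on $(-a,0)$ and $0$ on $(0,b)$. On these two intervals, $\Im\kappa(-r)$ is the integrand in \eqref{eq:gamma}. The only singularity of $\kappa$ is a logarithmic one at $0$.

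The horizontal and vertical derivatives of $u$ in the upper half-plane are $\Im\kappa$ and $\Re\kappa$. Hence $\mu$ has density $\Re\kappa/\pi$, which gives subharmonicity and (iii). Also $u=0$ on $(-\infty,-a]$, which gives (iv).

At infinity, $\kappa(z)=\Omega-1/(\pi z)+O(z^{-2})$. Since $u$ vanishes far out on the negative axis,
\[
	u(z)=\Omega\Im z+1-\frac{\arg z}\pi+O(1/|z|),\qquad\Im z\ge0 .
\]
The constant value of $u$ on $[b,\infty)$ is therefore $1$, which completes (ii). Finally, $u-\Omega\Im z$ is bounded and harmonic in the upper half-plane with boundary values in $[0,1]$. This and the expansion give (i).\endprf

The measure $\mu$ should be thought of as the density of zeros of an extremal function. On $(-a,0)$ there is one zero for each sample, so the function can grow there without being detected. To the left of $-a$ there are fewer zeros than samples, and the function oscillates at local frequency $\Omega_\lambda<\pi$.

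\section{Latency and accuracy}\label{sec:latency}

Our main result describes the noise gain at every latency of order $\log(1/\epsilon)$.

\begin{theorem}\label{thm:main}
Fix a regular pattern, $0<\Omega<\pi$, and $t,\lambda\in\R$. Let $L=\lambda\log(1/\epsilon)$.
\begin{enumerate}
\item[(a)] If $t$ is not a sample location, then
\[
	G_\Omega(t,L)=\epsilon^{-2\gamma(\lambda)+o(1)} .
\]
\item[(b)] If $\lambda>a$, then for all $0<\sigma_1<\Omega_\lambda<\sigma_2$,
\[
	\Gamma(\sigma_1,t)\ \le\ \liminf_{\epsilon\to0}G_\Omega(t,L)\ \le\ \limsup_{\epsilon\to0}G_\Omega(t,L)\ \le\ \Gamma(\sigma_2,t).
\]
\end{enumerate}
Both statements remain true if the samples before $t-R(\epsilon)\log(1/\epsilon)$ are discarded, where $R(\epsilon)\to\infty$ arbitrarily slowly.
\end{theorem}

In particular, $G_\Omega(t,L)\to\Gamma(\Omega_\lambda,t)$ whenever $\Gamma(\cdot,t)$ is continuous at $\Omega_\lambda$. By monotonicity, this excludes at most countably many $\lambda>a$. Negative $\lambda$ corresponds to prediction. Part (a) shows that the prediction error is a positive power of $\epsilon$ exactly when $|\lambda|<b$.

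Regularity is invariant under translation, so in the proof we take $t=0$.

\subsection{Upper bounds}

The first step is to show that $u$ bounds all feasible functions.

\begin{proposition}\label{prop:envelope}
In the setting of Theorem~\ref{thm:main}, let $\mathcal K\subset\C$ be a closed disc and $\eta>0$. There is an $R$ such that the following holds for all small $\epsilon$. If $f\in\PW_\Omega$, $\|f\|_2\le1/\epsilon$, and $|f(t_m)|\le1$ for all $t_m\in[L-Rs,L]$, then
\[
	|f(L+sz)|\le e^{s(u(z)+8\eta)},\qquad z\in\mathcal K .
\]
\end{proposition}

\subsubsection*{Proof of Proposition~\ref{prop:envelope}}

We will interpolate $f$ at samples that are distributed like $\mu$. For $R>a+1$, let $D$ be the plane slit along $(-\infty,-R]$ and $[b,\infty)$. This domain is simply connected. Its Green's function $\gr$ is at most that of $\C\setminus[b,\infty)$, so
\[
	\gr(z,\xi)\le\log\left|\frac{\sqrt{b-z}+\sqrt{b-\xi}}{\sqrt{b-z}-\sqrt{b-\xi}}\right| .
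\]
In particular, $\gr(z,\xi)\le C_R+\log^+(1/|z-\xi|)$ for $\xi\in(-R,0]$. Also $\gr(z,\xi)\to0$ as $\xi\to-\infty$, uniformly in $z\in\mathcal K$ and in $R$. Put $J=[-R+1,0]$ and
\[
	H(z)=1+\Omega\Re\sqrt{(z+R)(b-z)},\qquad P(z)=\int_J\gr(z,\xi)\,d\mu(\xi).
\]
The function $H$ is harmonic in $D$, and $H-1-\Omega|\Im z|$ is nonnegative and bounded.

By Lemma~\ref{lem:u}, the function $H-u-\int_{-R}^0\gr(\cdot,\xi)\,d\mu(\xi)$ is bounded and harmonic in $D$. Its boundary values are $1$ on the left slit and $0$ on the right slit. It is therefore the harmonic measure of the left slit, which tends to zero uniformly on $\mathcal K\cap D$ as $R\to\infty$. The contribution of $(-R,-R+1)$ to the integral does the same. We can thus fix $R$ so that
\begin{equation}\label{eq:HP}
	H-P\ge u\ge0\ \text{ on }D,\qquad H-P\le u+\eta\ \text{ on }\mathcal K\cap D .
\end{equation}

Give each rescaled sample $(t_m-L)/s$ the mass $1/s$. By \eqref{eq:density}, these measures converge to Lebesgue measure on bounded intervals. Since $\mu$ has density at most one, we can select samples in $J$ whose measures converge weakly to $\mu|_J$.

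For each $M$, the truncations $\gr_M(z,\cdot)=\min(\gr(z,\cdot),M)$ are equicontinuous on $J$ as $z$ ranges over $D$. This is seen by mapping $D$ to the unit disc. Their integrals against the selected measures therefore converge uniformly in $z$. Choose $M$ so that $\int_J(\gr-\gr_M)\,d\mu\le\eta$ for all $z$. By \eqref{eq:crowded}, choose $d$ so that at most $\eta s/M$ of the selected samples are $d$-crowded when $s$ is large, and delete those samples. Call the remaining rescaled points $\xi_1,\dots,\xi_n$; note that $n=O(s)$. For large $s$, all $j$ and all $z\in D$,
\begin{equation}\label{eq:discrete}
	\frac1s\sum_{i\ne j}\gr(z,\xi_i)\ge P(z)-3\eta,\qquad\frac1s\sum_{i\ne j}\gr(\xi_j,\xi_i)\le P(\xi_j)+3\eta .
\end{equation}
The first bound follows from the choices of $M$ and $d$. For the second, truncate at a larger level $M'$. The points are $d/s$ apart, so with $\delta=e^{C_R-M'}<1$ the truncation removes at most
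\[
	\frac2s\sum_{i\ge1}\log^+\frac{\delta s}{id}\le\frac{2\delta}d ,
\]
which is below $\eta$ when $M'$ is large.

Let $\beta_i$ map $D$ conformally onto the unit disc with $\beta_i(\xi_i)=0$, so that $|\beta_i|=e^{-\gr(\cdot,\xi_i)}$. Set $B_j=\prod_{i\ne j}\beta_i$. With $\tilde H$ a harmonic conjugate of $H$, let
\[
	F(z)=f(L+sz)\,e^{-s(H+i\tilde H)(z)} .
\]
Then $|F|\le1$ on $D$ by \eqref{eq:pw}. By \eqref{eq:HP} and \eqref{eq:discrete},
\[
	\Sigma:=\sum_j\left|\frac{F(\xi_j)}{B_j(\xi_j)}\right|\le\sum_je^{-s(H-P)(\xi_j)+3\eta s}\le ne^{3\eta s}.
\]
The function $F-\sum_jF(\xi_j)B_j/B_j(\xi_j)$ is bounded by $1+\Sigma$ and vanishes at every $\xi_j$. By the Schwarz lemma it is bounded by $(1+\Sigma)\prod_i|\beta_i|$. Hence
\[
	|F(z)|\le(1+2\Sigma)\max_j|B_j(z)|\le3n\,e^{6\eta s-sP(z)} .
\]
Multiplying by $e^{sH}$ and using \eqref{eq:HP} proves the claim on $\mathcal K\cap D$, and by continuity on $\mathcal K$.\endprf

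\subsubsection*{Proof of the upper bounds in Theorem~\ref{thm:main}}

For (a), apply Proposition~\ref{prop:envelope} at $z=-\lambda$.

For (b), we show that a feasible $f$, once windowed, is essentially bandlimited to $\sigma_2$. Assume that $\Gamma(\sigma_2,0)<\infty$, and choose $\Omega_\lambda<\sigma'<\sigma''<\sigma_2$. By Lemma~\ref{lem:u}(iv), there is an $r\in(0,\lambda)$ such that $u(-\lambda+\xi+i\zeta)\le\sigma'|\zeta|$ for $|\xi|,|\zeta|\le r$. Set
\[
	A=2/r^2,\qquad\zeta_0=\min\Big(r,\frac{\sigma''-\sigma'}{2A}\Big),\qquad c=\frac{(\sigma''-\sigma')\zeta_0}4,\qquad g(\tau)=f(\tau)e^{-A\tau^2/s}.
\]
Use Proposition~\ref{prop:envelope} with $8\eta=c$ when $|\xi|\le r$. When $|\xi|\ge r$, use \eqref{eq:pw} and $A\xi^2/2\ge1$. Together these give
\[
	|g(s(\xi+i\zeta))|\le\exp\big(s(c+\sigma'|\zeta|+A\zeta^2-A\xi^2/2)\big),\qquad\xi\in\R,\ |\zeta|\le r .
\]
Moving the Fourier integrals of $g$ and $\tau g$ to the lines $\Im\tau=\pm s\zeta_0$, we obtain
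\[
	|\hat g(\omega)|+|\hat g'(\omega)|\le Cs^2e^{-cs}e^{-s\zeta_0(|\omega|-\sigma'')},\qquad|\omega|\ge\sigma''.
\]
A fixed smooth frequency cutoff, equal to one on $[-\sigma'',\sigma'']$, now splits $g=g_0+g_1$ with $g_0\in\PW_{\sigma_2}$ and $|g_1(\tau)|\le o(1)/(1+|\tau|)$ on $\R$. The $o(1)$ is uniform in $f$.

The samples with $|t_m|\le rs$ have all been observed, and there $|g|\le|f|$. At the other samples, $|g(t_m)|\le e^{s-At_m^2/s}\le e^{-|t_m|/r}$. It follows that $\sum_m|g_0(t_m)|^2\le1+o(1)$. By \eqref{eq:offline},
\[
	|f(0)|=|g(0)|\le(1+o(1))\,\Gamma(\sigma_2,0)^{1/2}+o(1).
\]
Both arguments use the constraint on $f$ only at samples within a fixed multiple of $s$ from the origin. This proves the assertion about discarded samples, since discarding samples can only increase the gain.\endprf

These arguments depend on the pattern only through the rates of convergence in \eqref{eq:density} and \eqref{eq:crowded} and the tail sums over the samples. They are therefore uniform in $t$ for a separated pattern that obeys \eqref{eq:density} uniformly under translation. For the integers, in particular,
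\begin{equation}\label{eq:uniform}
	\limsup_{\epsilon\to0}\ \sup_tG_\Omega(t,\lambda s)\le\Omega_\lambda/\pi<1,\qquad\lambda>a .
\end{equation}

\subsection{Lower bounds}\label{sec:lower}

We now construct feasible functions that vanish at all of the most recent samples. The construction is stated in enough generality to be used again in Section~\ref{sec:design}. By Lemma~\ref{lem:u}(iii), the function
\[
	u_0(z)=u(z)-\int_{-a}^0\log|z-\xi|\,d\xi
\]
is continuous and subharmonic, and it is harmonic off $(-\infty,-a]\cup[b,\infty)$.

Suppose that for each $s$ in a sequence tending to infinity we have points $\xi_1,\dots,\xi_n\in[-a,0]$, possibly repeated. Assume that $\frac1s\sum_j\delta_{\xi_j}$ converges weakly to a measure $\nu$ of mass $a$. For a constant $c_0$, put
\[
	w(z)=u_0(z)-c_0+\int\log|z-\xi|\,d\nu(\xi),\qquad\varphi(z)=\frac na\,(u_0(z)-c_0)+\sum_j\log|z-\xi_j| .
\]
We assume that
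\begin{equation}\label{eq:wcond}
	w\le1+\Omega|\Im z|\ \text{ on }\C,\qquad w\le0\ \text{ on }(-\infty,-a].
\end{equation}
Fix $\Omega^+>\Omega$ and $r>0$. We identify $z$ with the time $\tau=T+sz$. Let $z_0$ range over a bounded real set, and let $t=T+sz_0$. Let $\chi(z)$ be a smooth cutoff of fixed shape, with values in $[0,1]$, supported in $|z-z_0|<r$ and equal to one on $|z-z_0|\le r/2$. Finally, let
\[
	q(\tau)=\left(\frac{\sin\beta(\tau-t)}{\beta(\tau-t)}\right)^4,\qquad\beta=\frac{\Omega^+-\Omega}8 .
\]

\begin{lemma}\label{lem:synthesis}
Let $F_0$ be analytic in $|z-z_0|<r$, with $|F_0|\le e^\varphi$ on $r/2\le|z-z_0|<r$. For large $s$ there is a function $v$ on $\R$ such that $q\chi F_0+v\in\PW_{\Omega^+}$. It vanishes at $t$ and at every $T+s\xi_j$, and
\[
	(1+|\tau-t|)\,|v(\tau)|\le\begin{cases}e^{s+o(s)},&\tau\in\R,\\ e^{o(s)},&\tau\le T-as.\end{cases}
\]
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:synthesis}}

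The subharmonic functions $(a/n)\varphi$ converge to $w$ in $L^1_{\rm loc}(\C)$. Because the masses agree, they also converge uniformly outside any neighborhood of $[-a,0]$. Hartogs' lemma and \eqref{eq:wcond} therefore give
\begin{equation}\label{eq:hartogs}
	\varphi(z)\le\frac na\big(1+o(1)+\Omega|\Im z|\big)\ \text{ on }\C,\qquad\varphi\le o(s)\ \text{ within distance $1/s$ of }(-\infty,-a].
\end{equation}
For the second bound we also use that $w$ is upper semicontinuous, and uniformly continuous away from $[-a,0]$.

H\"ormander's theorem \cite[Thm.~4.4.2]{hormander} states that if $\Phi$ is subharmonic on $\C$ and $\int|h|^2e^{-\Phi}<\infty$, then $\bar\partial V=h$ has a solution with
\[
	\int|V|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|h|^2e^{-\Phi}.
\]
Take $h=F_0\bar\partial\chi$ and $\Phi=2\varphi+2\log|z-z_0|$. The right side is bounded by a constant. The solution $V$ is smooth. It vanishes at $z_0$ and at each $\xi_j$, because $e^{-\Phi}$ is not integrable near those points.

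Let $U$ be the disc of radius $1/s$ about $z$. Averaging the Cauchy--Pompeiu formula gives
\[
	|V(z)|\le Cs\|V\|_{L^2(U)}+Cs^{-1}\sup_U|h|\le Cs\,(1+|z|)^3\sup_Ue^\varphi .
\]
By \eqref{eq:hartogs}, the entire function $\chi F_0-V$ has exponential type at most $\Omega n/(as)=\Omega+o(1)$ in the variable $\tau$. Multiplying by $q$ adds $(\Omega^+-\Omega)/2$ to the type. On the real line, $(1+|z|)^3|q(\tau)|\le C/(1+|\tau-t|)$. Thus $v=-qV$ obeys the stated bounds, and $q\chi F_0+v\in\PW_{\Omega^+}$ by the Paley--Wiener theorem.\endprf

We record one consequence. Suppose that $z_0$ stays in a compact subset of $(-a,b)$ and that every sample in $[T-as,T]$ is one of the $T+s\xi_j$. Suppose also that $\sum_m(1+|t_m-t|)^{-2}\le e^{o(s)}$. Then
\begin{equation}\label{eq:pointlower}
	G_{\Omega^+}(t,T-t)\ge e^{2\varphi(z_0)-o(s)} .
\end{equation}
Indeed, for small fixed $r$ the function $u_0$ is harmonic on $|z-z_0|<r$, so there is an analytic $F_0$ with $|F_0|=e^\varphi$ on this disc. The resulting $f=q\chi F_0+v$ has $|f(t)|=e^{\varphi(z_0)}$ and vanishes at the samples in $[T-as,T]$. By \eqref{eq:hartogs} and the lemma, $\epsilon\|f\|_2\le e^{o(s)}$, and the earlier samples of $f$ have energy at most $e^{o(s)}$. Now \eqref{eq:gain} gives \eqref{eq:pointlower}.

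\subsubsection*{Proof of the lower bounds in Theorem~\ref{thm:main}}

The quantities $a$, $b$, $\gamma(\lambda)$ and $\Omega_\lambda$ are continuous in $\Omega$. It therefore suffices to prove the bounds for $G_{\Omega^+}$ with an arbitrary $\Omega^+>\Omega$, and then let the smaller bandwidth approach the larger. Take $T=L$ and $z_0=-\lambda$, and let the $\xi_j$ be all the rescaled samples in $[-a,0]$. Then $\nu$ is Lebesgue measure on $[-a,0]$. With $c_0=0$ we have $w=u$, so \eqref{eq:wcond} holds.

For (a), first let $-b<\lambda<a$. Since $0$ is not a sample, \eqref{eq:density} gives $\#[-X,X]\le CX$ for \emph{all} $X>0$. Hence, for each $\eta>0$,
\[
	\frac1s\sum_j\log^+\frac\eta{|z_0-\xi_j|}\le\frac1s\int_0^{\eta s}\frac{\#[-X,X]}X\,dX\le C\eta .
\]
The logarithmic singularity at $z_0$ is thus harmless, and $\varphi(z_0)/s\to u(z_0)=\gamma(\lambda)$. The claim follows from \eqref{eq:pointlower}. The case $\lambda\le-b$ follows because the gain is nonincreasing in $L$. For $\lambda\ge a$, a fixed multiple of $\sin(\Omega\tau)/\tau$ is feasible, so the gain is bounded below.

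For (b), take any $g\in\PW_{\sigma_1}$ with $\sum_m|g(t_m)|^2\le1$. By Lemma~\ref{lem:u}(iv), choose $r<\lambda-a$ so that $u(z)\ge(\sigma_1+2r)|\Im z|$ on $|z-z_0|\le r$. On this disc $\varphi=su+o(s)$. Set $F_0(z)=g(\tau)e^{-\tau^2/s}$. Writing $z-z_0=\xi+i\zeta$, we have
\[
	\log|F_0|\le C+s(\sigma_1|\zeta|+\zeta^2-\xi^2)\le C+s\,(u(z)-|z-z_0|^2).
\]
So Lemma~\ref{lem:synthesis} applies to $e^{cs}F_0$ with $c=r^2/5$, and yields $f=q\chi F_0+e^{-cs}v\in\PW_{\Omega^+}$.

This function has $f(0)=g(0)$ and $\epsilon\|f\|_2=o(1)$. It vanishes at the samples in $[L-as,L]$. At the earlier samples,
\[
	|f(t_m)|\le|g(t_m)|+\frac{e^{-cs+o(s)}}{1+|t_m|}.
\]
Therefore $\liminf G_{\Omega^+}(0,L)\ge|g(0)|^2$. Taking the supremum over $g$ completes the proof.\endprf

\section{Designed measurements}\label{sec:design}

Theorem~\ref{thm:main} fixes the pattern before $\epsilon$ tends to zero. A designer who knows $\epsilon$ could vary the sampling rate on the time scale of the latency, or could replace the samples with other linear measurements. In this section we constrain only the \emph{upper density} $\lim_{X\to\infty}\sup_t\#[t,t+X]/X$.

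\subsection{Non-uniform samples}

\begin{theorem}\label{thm:design}
Let $0<\Omega<\pi$ and $0\le\lambda<a$. There are $c,\epsilon_0>0$, depending only on $\Omega$ and $\lambda$, with the following property. For every $\epsilon<\epsilon_0$ and every pattern of upper density at most one, with repeated samples allowed,
\[
	\sup_tG_\Omega\big(t,\lambda\log(1/\epsilon)\big)\ge\epsilon^{-c}.
\]
\end{theorem}

Together with \eqref{eq:uniform}, this shows that $a$ is the best latency constant over all patterns, and that uniform sampling attains it.

\subsubsection*{Proof of Theorem~\ref{thm:design}}

If the theorem fails, there is a sequence of patterns, with $\epsilon\to0$, along which $\sup_tG\le e^{o(s)}$. We first create some slack. Dilating time by a factor close to one lowers the density, changes the bandwidth and $\lambda$ slightly, and changes the gain by at most a bounded factor. After renaming, we may assume that the upper densities are at most some $\vartheta<1$, that the signals have bandwidth $\Omega^+>\Omega$, and that $\lambda<a=a(\Omega)$.

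Next we find a time after which the samples arrive no faster than they would on a uniform grid. By Riesz's rising sun lemma, the set of $t_0$ for which $\#[t_0,t_0+X]>X$ for some $X>0$ occupies an asymptotic fraction at most $\vartheta$ of the line. (For each pattern only a bounded range of $X$ matters.) Likewise, the set for which $\#[t_0-X,t_0]>C_0X$ for some $X$ occupies a fraction at most $\vartheta/C_0$. With $C_0=2/(1-\vartheta)$, some $t_0$ lies in neither set. Translate so that $t_0=-as$, and take $T=0$. Then
\begin{equation}\label{eq:local}
	\sum_m(1+|t_m-t|)^{-2}\le Cs,\qquad t\in[-as,0].
\end{equation}
Let the $\xi_j$ be the rescaled samples in $[-a,0]$, with copies of $0$ appended so that $n=\lfloor as\rfloor$. Along a subsequence, $\frac1s\sum\delta_{\xi_j}$ converges to a measure $\nu$ of mass $a$ with $\nu([-a,\xi])\le\xi+a$. Writing $\ell$ for Lebesgue measure on $[-a,0]$, this gives
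\begin{equation}\label{eq:order}
	\int K\,d(\nu-\ell)\ge0\qquad\text{for every nondecreasing $K$ that is integrable for }\ell .
\end{equation}

\emph{Step 1: $\nu\ge(\Omega/\pi)\ell$ on $(-a,0)$.} Otherwise there are a closed interval $I\subset(-a,0)$ and an $\eta>0$ with $\nu(I)<\Omega(|I|-2\eta)/\pi$. Let $\tau_j$ be the points of $(\pi/\Omega)\Z$ in $sI$ at distance at least $\eta s$ from its endpoints. For large $s$ they outnumber the samples in $sI$. Define the window
\begin{equation}\label{eq:window}
	q_{p,\beta}(\tau)=\left(\frac{\sin(\beta\tau/p)}{\beta\tau/p}\right)^p,
\end{equation}
which has bandwidth $\beta$. Take $\beta=\Omega^+-\Omega$ and $p=\lfloor\beta\eta s/e\rfloor$, so that $|q_{p,\beta}(\tau)|\le e^{-p}$ for $|\tau|\ge\eta s$. By counting dimensions, there is a function
\[
	f(\tau)=\sum_jc_j\,\frac{\sin\Omega(\tau-\tau_j)}{\Omega(\tau-\tau_j)}\,q_{p,\beta}(\tau-\tau_j),\qquad\max_j|c_j|=1,
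\]
that vanishes at all samples in $sI$. Since $f(\tau_j)=c_j$, we have $|f(t)|=1$ at one of the nodes $t$. Also $\|f\|_2\le Cs$, and $|f(\tau)|\le Cse^{-p}/(1+|\tau-t|)$ outside $sI$. By \eqref{eq:gain} and \eqref{eq:local}, the gain at $t$ is exponentially large in $s$, a contradiction.

\emph{Step 2: condition \eqref{eq:wcond}.} Take $c_0=\int\log(\xi+a)\,d(\nu-\ell)$, which is finite by \eqref{eq:order}. Then $w=u+\psi$, where
\[
	\psi(z)=\int\log\frac{|z-\xi|}{\xi+a}\,d(\nu-\ell)(\xi).
\]
For real $z\le-a$ or $z\ge0$, the integrand is nonincreasing in $\xi$, so $\psi(z)\le0$. Thus $w\le0$ on $(-\infty,-a]$ and $w\le1$ on $[0,\infty)$. The function $w-\Omega|\Im z|$ is bounded above. By Step 1 it is subharmonic off these two half-lines. The maximum principle shows that it is at most $1$ everywhere.

\emph{Step 3: $w$ is positive somewhere in $(-a,-\lambda)$.} Let $\delta=a-\lambda$ and
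\[
	K(\rho)=\int_0^\delta\log|1-\alpha/\rho|\;\alpha^{-3/2}\,d\alpha,\qquad\rho>0 .
\]
For $\rho\ge\delta$, the integrand increases with $\rho$. The same integral over $(0,\infty)$ is zero. So for $\rho\le\delta$ we have $K(\rho)=-\int_\delta^\infty\log(\alpha/\rho-1)\,\alpha^{-3/2}d\alpha$, which also increases with $\rho$. By \eqref{eq:order},
\[
	\int_0^\delta\psi(-a+\alpha)\,\alpha^{-3/2}\,d\alpha=\int K(\xi+a)\,d(\nu-\ell)(\xi)\ge0 .
\]
Fubini's theorem applies here because $\int(\xi+a)^{-1/2}d(\nu+\ell)<\infty$, again by \eqref{eq:order}. Since $u>0$ on $(-a,-\lambda)$, there is a $c_1>0$ such that $w>c_1$ on a set of positive measure in a compact subinterval of $(-a,-\lambda)$.

The functions $(a/n)\varphi$ converge to $w$ in $L^1$ of this subinterval. So for large $s$ it contains a point $z_0$ with $\varphi(z_0)\ge c_1s/2$. At $t=sz_0$ we have $t+\lambda s<0=T$. By \eqref{eq:local} and \eqref{eq:pointlower}, the gain at $t$ is at least $e^{c_1s-o(s)}$. This contradiction proves the theorem.\endprf

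\subsection{General linear measurements}

Now suppose that $y_m=h_m(x)+\epsilon e_m$ is delivered at time $t_m$, where $h_m$ is a real linear functional on the Sobolev space $H^1(\R)$. We assume that $h_m(f)$ depends only on the restriction of $f$ to $(-\infty,t_m]$, and that for some $B\ge1$,
\begin{equation}\label{eq:bessel}
	\sum_m|h_m(f)|^2\le B\,\|f\|_{H^1}^2 .
\end{equation}
This includes separated point samples and the local integration model of \cite{romberg} with bounded kernels at separated times. It also allows time-varying front ends with unlimited memory. The variable $h_m(x)$ is defined through the isometry of Section~\ref{sec:measurement}, and \eqref{eq:gain} holds with $h_m(f)$ in place of $f(t_m)$.

\begin{theorem}\label{thm:general}
Let $0<\Omega<\pi$ and
\[
	0\le\lambda<a_0:=\frac{2\Omega}{\pi(\pi^2-\Omega^2)} .
\]
There are $c,\epsilon_0>0$, depending only on $\Omega$ and $\lambda$, with the following property. For every $\epsilon<\epsilon_0$ and all measurements as above whose times have upper density at most one,
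\[
	\sup_tG_\Omega\big(t,\lambda\log(1/\epsilon)\big)\ge\epsilon^{-c}/B .
\]
\end{theorem}

The partial fraction expansion of the tangent gives
\[
	\frac a{a_0}=2\sum_{j=1,3,5,\dots}\frac{\pi^2-\Omega^2}{j^2\pi^2-\Omega^2}\ \in\ \big(2,\ \pi^2/4\big).
\]
So for bounded $B$, no front end improves the latency constant of uniform sampling by more than a factor of $\pi^2/4$. We have not been able to close this gap.

\subsubsection*{Proof of Theorem~\ref{thm:general}}

Let $W$ be the outer function on the right half-plane with $|W(i\omega)|=\epsilon$ for $|\omega|<\Omega$ and $|W(i\omega)|=1$ otherwise. Both $W$ and $1/W$ are transfer functions of bounded causal filters. For $\varrho>0$,
\[
	|W(\varrho+i\omega)|=e^{-s\,\theta(\varrho,\omega)},\qquad\theta(\varrho,\omega)=\frac1\pi\int_{-\Omega}^\Omega\frac{\varrho\,d\omega'}{\varrho^2+(\omega-\omega')^2}.
\]
The function $\theta$ decreases in $|\omega|$, and $\theta(\varrho,\pi)=a_0\varrho+o(\varrho)$ as $\varrho\to0$. We can therefore fix $\varrho>0$, $\sigma>\pi$ and $c\in(0,1)$ such that $\theta(\varrho,\omega)\ge\lambda\varrho+c$ for $|\omega|\le\sigma$.

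Fix $R$ with $\sigma R/\pi>R+\lambda+1/\varrho$, and let $L=\lambda s$. By averaging over translations, we may assume that the number of times $t_m$ in $I=[-s/\varrho,\,Rs+L]$ is at most $|I|+1$. Consider the growing signals
\[
	k(\tau)=\sum_{|\omega_j|\le\sigma}c_je^{(\varrho+i\omega_j)\tau},\qquad\omega_j=\frac{2\pi j}{Rs}.
\]
By causality, $h_m(k)$ is well defined. For large $s$ there are more coefficients than measurements in $I$, so some nonzero $k$ has $h_m(k)=0$ for all $t_m\in I$. Normalize the periodic function $|e^{-\varrho\tau}k(\tau)|$ to have maximum $1$, attained at $t\in[0,Rs]$. Then $|c_j|\le1$.

Let $T=t+L$, and let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define
\[
	k_W(\tau)=\chi(\tau-T)\sum_jc_jW(\varrho+i\omega_j)e^{(\varrho+i\omega_j)\tau},
\]
and let $\tilde k$ be the output of the filter $1/W$ with input $k_W$. By causality, $\tilde k=k$ on $(-\infty,T]$. Moreover,
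\[
	\|k_W\|_{H^1}\le Cs\,e^{\varrho T-s(\lambda\varrho+c)}=Cs\,e^{\varrho t-cs}=:E .
\]
Let $f$ be the projection of $\tilde k$ onto $\PW_\Omega$. From the values of $|W|$ on the imaginary axis, $\epsilon\|f\|_2\le E$ and $\|\tilde k-f\|_{H^1}\le E$. In particular, $|f(t)|\ge e^{\varrho t}-E$.

Among the measurements with $t_m\le T$, only those with $t_m<-s/\varrho$ can be nonzero on $k$. They agree with the measurements of $\chi(\tau+s/\varrho)k(\tau)$, whose $H^1$ norm is at most $Cse^{-s}\le CE$. By \eqref{eq:bessel},
\[
	\epsilon^2\|f\|_2^2+\sum_{t_m\le T}|h_m(f)|^2\le CBE^2 .
\]
Thus $G_\Omega(t,L)\ge e^{2cs}/(CBs^2)$, which is at least $\epsilon^{-c}/B$ for small $\epsilon$.\endprf

\section{Streaming reconstruction}\label{sec:streaming}

The optimal estimator has no obvious finite-memory implementation. We now show that packet least squares nearly matches it. Fix $\Omega<\Omega^+<\pi$, and set
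\[
	\beta=\frac{\Omega^+-\Omega}2,\qquad p=\lceil3s\rceil,\qquad S=\lceil ep/\beta\rceil,\qquad N=3S .
\]
With the window \eqref{eq:window}, define
\[
	\phi_0(\tau)=\frac{\sin((\Omega+\beta)\tau)}{\pi\tau}\,q_{p,\beta}(\tau),\qquad\phi=\phi_0\cdot1_{[-S,S]} .
\]
Given a finite set $\mathcal M$ of samples, the estimate is $\hat x(t)=\sum_n\hat\alpha_n\phi(t-n)$, where $\hat\alpha$ solves
\begin{equation}\label{eq:ls}
	\min_\alpha\ \sum_{m\in\mathcal M}\Big|y_m-\sum_{n\in\Z}\alpha_n\phi(t_m-n)\Big|^2+\epsilon^2\|\alpha\|_2^2 .
\end{equation}

Group the shifts into packets $\psi_{k,n}(\tau)=\phi(\tau-kN-n)$, $n=1,\dots,N$. Packet $k$ is supported in $[kN-S,(k+1)N+S]$, and $S<N/2$. The normal matrix is thus positive definite and block tridiagonal, with diagonal blocks $D_k$ and subdiagonal blocks $E_k$. It is factored by the forward recursion $Q_k=D_k-E_{k-1}Q_{k-1}^{-1}E_{k-1}^{\rm T}$ of \cite{romberg}.

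To produce $\hat x(t)$ with latency $L\ge0$, cut the current batch of samples off at $t+L$. Then run the backward sweep until it reaches the packets whose supports contain $t$. This takes $O(1+L/N)$ steps and, in exact arithmetic, gives the exact value of $\hat x(t)$. Samples enter only through running sums, and older blocks are never needed again. For $L=O(s)$, the algorithm stores $O(s^2)$ numbers, however long the stream.

\begin{theorem}\label{thm:stream}
Let $\mathcal M$ be any finite set of samples with at most $1/\epsilon$ of them in each unit interval, and let $x$ have bandwidth $\Omega$. Let $G^+$ be the optimal noise gain at $t$, from the same sample locations, for signals of bandwidth $\Omega^+$. Then for $\epsilon\le1/2$,
\[
	\epsilon^{-1}\big(\mathbb E|\hat x(t)-x(t)|^2\big)^{1/2}\le(1+C\epsilon)\sqrt{G^+}+C\epsilon ,
\]
where $C$ is an absolute constant.
\end{theorem}

Consider a regular pattern and a fixed $t$. Let $\mathcal M$ consist of the samples in $[t-X,\,t+\lambda s]$, where $X/s\to\infty$ and $X\epsilon\to0$. The hypothesis on $\mathcal M$ then holds by \eqref{eq:density}; longer streams are allowed as long as it continues to hold. If $\lambda>a$ and $\sigma>\Omega_\lambda$, choose $\Omega^+$ close enough to $\Omega$ and apply Theorem~\ref{thm:main} at bandwidth $\Omega^+$. This gives
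\[
	\limsup_{\epsilon\to0}\ \epsilon^{-2}\,\mathbb E|\hat x(t)-x(t)|^2\le\Gamma(\sigma,t).
\]
In the same way, for $0\le\lambda\le a$ the algorithm comes arbitrarily close to the exponent $\gamma(\lambda)$.

\subsubsection*{Proof of Theorem~\ref{thm:stream}}

For weights $d=(d_m)$ and a generator $\psi$, define
\begin{align*}
	J_\psi(d)^2&=\sum_{n\in\Z}\Big|\psi(t-n)-\sum_md_m\psi(t_m-n)\Big|^2+\epsilon^2\|d\|_2^2,\\
	I_\sigma(d)^2&=\frac1{2\pi}\int_{-\sigma}^\sigma\Big|e^{i\omega t}-\sum_md_me^{i\omega t_m}\Big|^2d\omega+\epsilon^2\|d\|_2^2 .
\end{align*}
The second quantity is the mean-square error of $\sum d_my_m$ for signals of bandwidth $\sigma$. Hence $\min_dI_{\Omega^+}(d)=\epsilon\sqrt{G^+}$. The normal equations for \eqref{eq:ls} show that $\hat x(t)=\sum\hat d_my_m$, where $\hat d$ minimizes $J_\phi$.

The transform $\hat\phi_0$ is the indicator of $[-\Omega-\beta,\Omega+\beta]$ convolved with a probability density on $[-\beta,\beta]$. It lies between the indicators of $[-\Omega,\Omega]$ and $[-\Omega^+,\Omega^+]$. Since $\Omega^+<\pi$, Parseval's identity gives
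\[
	I_\Omega(d)\le J_{\phi_0}(d)\le I_{\Omega^+}(d).
\]

For $|\tau|>S$ we have $|\phi_0(\tau)|\le\epsilon^3(S/|\tau|)^p/|\tau|$. The matrix with entries $(\phi-\phi_0)(t_m-n)$ therefore has absolute row sums at most $C\epsilon^3$ and absolute column sums at most $C\epsilon^2$. By the Schur test, its norm is at most $C\epsilon^2$. Both $J_\phi(d)$ and $J_{\phi_0}(d)$ are at least $\epsilon\|d\|_2$, so
\[
	|J_\phi(d)-J_{\phi_0}(d)|\le C\epsilon^2(1+\|d\|_2)\le C\epsilon^2+C\epsilon\min\big(J_\phi(d),J_{\phi_0}(d)\big).
\]
Apply this at $\hat d$ and at the minimizer $d^*$ of $I_{\Omega^+}$. With $C$ increasing from step to step,
\[
	I_\Omega(\hat d)\le(1+C\epsilon)J_\phi(\hat d)+C\epsilon^2\le(1+C\epsilon)J_\phi(d^*)+C\epsilon^2\le(1+C\epsilon)I_{\Omega^+}(d^*)+C\epsilon^2 .
\]
Dividing by $\epsilon$ finishes the proof.\endprf

\section{Examples}\label{sec:examples}

\noindent\textbf{Latency per digit.} To leading order, each decimal digit of accuracy costs $a\log10$ sample spacings of latency. Table~\ref{tab:digits} evaluates this cost and the lower bound of Theorem~\ref{thm:general}. At $1+\delta$ times the Nyquist rate, $a\sim2/(\pi^2\delta)$ as $\delta\to0$.

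\begin{table}[h]
\centering
\caption{\small\sl Asymptotic latency per decimal digit of accuracy, in mean sample spacings, computed from the formulas for $a$ and $a_0$.}
\smallskip
\begin{tabular}{l|ccccc}
oversampling ratio $\pi/\Omega$ & 1.01 & 1.1 & 1.25 & 2 & 4\\\hline
point samples (exact) & 47.1 & 5.10 & 2.26 & 0.73 & 0.30\\
general measurements (lower bound) & 23.4 & 2.44 & 1.04 & 0.31 & 0.12
\end{tabular}
\label{tab:digits}
\end{table}

\noindent\textbf{Uniform samples.} On the integers, the gain converges to $\Omega_\lambda/\pi$ for every $\lambda>a$. At twice the Nyquist rate this limit is
\[
	\frac12+\frac1\pi\arcsin\frac1{\pi\lambda},\qquad\lambda>\frac1\pi .
\]
For any $\Omega$, the excess over the offline gain $\Omega/\pi$ is asymptotic to $1/(\pi^2\lambda)$ for large $\lambda$. The optimal online error therefore approaches the offline error only algebraically in $\lambda$. This does not conflict with the exponential convergence in \cite{romberg}, which holds within a fixed packet model.

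\medskip
\noindent\textbf{Poisson samples.} Fix $t$ and any Poisson rate above the Nyquist rate. By Proposition~\ref{prop:poisson} and Theorem~\ref{thm:main}, almost surely the gain at $t$ stays bounded as $\epsilon\to0$ when $\lambda>a$, and grows as $\epsilon^{-2\gamma(\lambda)+o(1)}$ when $\lambda<a$. The bound is random, and we do not claim that it is uniform in $t$. The irregularity of the pattern affects the size of the gain above the threshold, but the threshold itself is the same as for uniform samples.

\end{document}
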